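# Adaptive Informative Path Planning in a Changing World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation algorithms for adaptive *informative path planning* (IPP) rely on a world that stands still, where a robot can go back for any observation it skipped. This paper allows observations to change arbitrarily with time and motion to be irreversible. We assume an explicit list of $m$ hypotheses, an explicit time-expanded motion graph, and robots that share observations instantly and disturb neither the world nor each other.

For noiseless sensing, our algorithm, *Relay*, plans for a team of $O(\alpha k\log^2 m/\epsilon)$ robots. For every adaptive $k$-robot policy, with probability at least $1-\epsilon$, this one team predicts all of the policy's observations with no delay. Here $\alpha$ is the approximation ratio for directed submodular orienteering, which a recent result makes logarithmic in polynomial time. As a consequence, the smallest fleet that meets given identification deadlines can be approximated within $O(\alpha\log^3 m)$. Under arbitrary noise that is independent across readings, $\alpha k\cdot\mathrm{poly}(\log m,1/\epsilon)$ robots reproduce the observations in distribution. The explicit list matters: if the world is given as a Markov chain, no polylogarithmic bound is achievable in polynomial time unless NP has randomized quasi-polynomial algorithms.

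## 1 Introduction

In a static world, a robot that looks in the wrong place loses only time. In a changing world, it may lose the information for good:

- An aircraft searches for a life raft that drifts along one of many forecast trajectories.
- An underwater vehicle, carried down a branching river, samples a pollutant to find its source.
- A camera arm inspects a part on a conveyor, and each view is available only briefly.

Lim, Hsu and Lee (2016) gave a polylogarithmic approximation algorithm, RAId, for adaptive IPP in a static metric space. RAId follows a tour until an observation rules out half of the hypotheses. It then returns to the start and recurses. Its analysis charges every round to an optimal policy *restarted from the beginning*. In the tasks above, no restart is possible.

Extra time cannot make up for an expired observation, so we measure a solution by the number of robots it uses. We show that, for an explicit list of hypotheses and robots that communicate freely, polylogarithmically many robots can keep up with any single adaptive robot. They need no extra speed and no extra time. They do not even need to know the objective: one plan competes with all policies, whether these aim to identify, track, or raise an alarm.

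Two obstacles stand in the way. First, the team must be *early*. A rival that learns a fact one step sooner can use it to reach an observation that then disappears. Maximizing the information collected does not prevent this. We treat hypotheses as voters who rank plans by how soon they yield an informative observation, and we compute a small committee of plans that no other plan beats for many voters.

Second, the team must be *in position*. When an informative observation arrives, it may be too late to send robots where they are needed next. Relay therefore launches one squad for each halving of the hypothesis set, all at time zero. Each squad steers by the findings of the preceding squads while it waits for its turn.

Section 2 gives the background. Section 3 defines the problem and presents Relay. Section 4 analyzes it for noiseless observations. Section 5 proves hardness results. Section 6 treats noise, and Section 7 lists limitations.

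## 2 Background

### 2.1 Related Work

Gupta et al. (2010) introduced the use of group Steiner tours to halve a hypothesis set. Lim et al. (2015, 2016) developed this approach for IPP. Navidi et al. (2020) extended the guarantees to scenario-based submodular objectives, and Tan et al. (2023) showed that a few rounds of replanning suffice. We borrow two ideas from this line: informative observations, and following a policy along its majority outcomes. All these algorithms concatenate tours in a static metric.

For changing environments, Meliou et al. (2007) plan nonadaptive tours in spatio-temporal models, and Hollinger et al. (2009) use submodularity to search for a moving target. Singh et al. (2009) allocate nonadaptive paths to several robots. Rohwedder and Zenklusen (2026) approximate Markov decision processes with submodular rewards and observed states. We know of no earlier polylogarithmic guarantee against adaptive identification policies under arbitrary time dependence, even in quasi-polynomial time.

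Our squads are *stable committees* (Cheng et al., 2019; Jiang et al., 2020), whose existence is known. We need to compute one over exponentially many plans with only an approximate optimization oracle. The outer iteration in Lemma 3 follows Jiang et al. The inner step uses a quantile update in the style of Robbins and Monro (1951).

For noisy identification in static worlds without travel, Chen et al. (2016) and Gan et al. (2021) give bounds that depend on a noise or separation parameter. The bound in Section 6 has no such parameter. Krause and Guestrin (2009) prove hardness of sensor selection in graphical models. Our hardness result for Markov chains allows the planner many more sensors than the benchmark.

### 2.2 Preliminaries on Path Coverage

In the *path coverage* problem, we are given a directed acyclic graph, a start vertex, and weighted groups of vertices. We seek a path from the start that maximizes the total weight of the groups it meets. This is a special case of directed submodular orienteering, so the following known bounds apply.

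**Theorem 1.** *On instances of size $n$, path coverage can be approximated within*

- *$O(\log n)$ in quasi-polynomial time (Chekuri and Pál, 2005);*
- *$2^{O(\sqrt{\log n\log\log n})}$ in polynomial time (Rohwedder, 2026);*
- *$O(\log n)$ in polynomial time (arXiv:2612.31745).*

We use any one of these algorithms as a black box. We write $\alpha\ge1$ for its ratio on the polynomial-size instances that we create, and count each call as one step. A randomized subroutine can be repeated so that all calls succeed with high probability, at a constant-factor loss in $\alpha$.

## 3 Informative Path Planning in a Changing World

### 3.1 Problem Definition

An instance is a tuple $(G,H,\rho,O,\mathcal Z)$. The directed graph $G=(V,E)$ has layers $V_0=\{r\},V_1,\dots,V_T$, and its edges go from each layer to the next. Every vertex lies on a path from $r$ to $V_T$. A robot follows such a path and occupies a vertex of $V_t$ at time $t$. Vertices can encode position, heading, and remaining energy.

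The set $H$ lists $m\ge2$ hypotheses, with prior $\rho$. Each describes the entire evolution of the world. Under hypothesis $h$, a robot at $v$ receives an observation in the finite set $O$, drawn from the distribution $Z_v(h)$. The root gives no information. Until Section 6, observations are noiseless, and we write $z_v(h)$ for the observed value. The whole instance is given explicitly.

A *$k$-robot policy* chooses the robots' vertices at time $t+1$ from all their observations through time $t$. All robots start at $r$, and they may share vertices. We call a policy that we construct a *team*.

**Definition 1.** A team *$\epsilon$-emulates* a policy $\pi$ if there is a possibly randomized rule with the following property. At each time $t$, it uses the team's history through time $t$ to output observations for $\pi$'s robots at time $t$. The joint law of $h$ and all outputs is within total variation distance $\epsilon$ of the joint law of $h$ and all observations of $\pi$. A team is *$(k,\epsilon)$-universal* if it $\epsilon$-emulates every $k$-robot policy.

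It suffices to emulate deterministic policies, since the rule can toss $\pi$'s coins itself.

Suppose that a decision $a_t$ is due at each time $t$, with overall payoff $u(h,a_1,\dots,a_T)\in[0,1]$. A universal team's observations support an expected payoff within $\epsilon$ of the best achievable with $k$ robots, for every $u$. If $u$ is a sum over time steps, the team attains this by choosing each $a_t$ optimally under its own posterior. It never has to find the best $k$-robot policy.

**Problem 1.** *Given an instance, $k$, and $\epsilon\in(0,1)$, compute a small $(k,\epsilon)$-universal team.*

We also consider a problem with no error. A deterministic policy *separates* $h$ and $g$ by time $t$ if its observations through time $t$ differ under these two hypotheses.

**Problem 2.** *Given a noiseless instance and deadlines $D(h,g)$ for some pairs of hypotheses, find a policy with the fewest robots that separates each such pair by its deadline.*

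We assume that some number of robots suffices. Then $|V|$ robots do, since they can visit every vertex.

**Example.** Let each hypothesis be a trajectory of a raft, and let $z_v(h)$ indicate whether the raft is visible from $v$. Giving every pair the deadline $T$ asks for identification. Alternatively, let $D(h,g)$ be the first time the two trajectories are more than one mile apart. Problem 2 then asks for the smallest fleet that always confines the raft to a region of diameter one mile. □

### 3.2 Informative Observations

Relay records its progress in a *cell tree*. Each node, or *cell*, is a nonempty set $C\subseteq H$ with a start time $s(C)$. The root is $H$, at level 0, with start time 0. The children of a cell are disjoint subsets of it and need not cover it. A child starts at time 1 or later, and no earlier than its parent.

Let $C^i_t(h)$ be the deepest cell of level at most $i$ that contains $h$ and has started by time $t$. This cell determines $C^i_{t'}(h)$ for all $t'\le t$.

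A *level-$i$ plan* $P$ assigns a path to each hypothesis $h$, so that the vertex at time $t+1$ depends only on $C^i_t(h)$. All members of a level-$i$ cell $C$ then receive the same path, denoted $P(C)$.

Let $z_v(C)$ be a most frequent value of $z_v(h)$ among $h\in C$, counting hypotheses without weights and breaking ties in a fixed way. For $h\in C$, the *informative vertices* are

$$X_{C,h}=\{v\in V_t : t\ge s(C),\ z_v(h)\ne z_v(C)\}.\tag{1}$$

The observation at an informative vertex is consistent with at most half of $C$.

A *level-$i$ voter* $a$ consists of a level-$i$ cell $C_a$, a weight $w_a\ge0$, and a group $X_a$ of non-root vertices in layers $s(C_a)$ and later. Let $t_a(P)\in\{1,\dots,T,\infty\}$ be the first time that $P(C_a)$ meets $X_a$. A *squad* $\mathcal S$ is a set of level-$i$ plans. It is *$\gamma$-stable* if every level-$i$ plan $P$ satisfies

$$w\Big\{a: t_a(P)<\min_{Q\in\mathcal S}t_a(Q)\Big\}\le\gamma.\tag{2}$$

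### 3.3 Algorithm

Relay builds the cell tree and the squads offline, one level at a time.

**Algorithm 1** Relay

1. Set $L\leftarrow\lfloor\log_2m\rfloor$ and $\gamma\leftarrow\epsilon/(kL)$. Create the root cell.
2. For $i=0,\dots,L-1$:
   - (a) For each level-$i$ cell $C$ and each $h\in C$, create a voter with group $X_{C,h}$ and weight $\rho(h)$.
   - (b) Compute a $\gamma$-stable squad $\mathcal S_i=\{P_1,P_2,\dots\}$ by Lemma 3.
   - (c) If some $P_j(C)$ meets $X_{C,h}$, label $h$ with $(t,j,o)$. Here $t$ is the earliest meeting time, $j$ is the least index attaining it, and $o$ is the observation there.
   - (d) For each cell $C$ and each label $(t,j,o)$ used in it, make the hypotheses with that label a child of $C$ with start time $t$.
3. Assign one robot to every plan of every squad. Launch all robots at time 0.

At time $t$, the team *predicts* the value $z_v(C^L_t(h))$ for every $v\in V_t$.

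## 4 Analysis

We first check that the team can carry out its plans (Lemma 1). We then show how to position a robot in advance (Lemma 2) and how to make a squad early (Lemma 3). These give universality (Theorem 2) and the approximation of fleet size (Theorem 3).

**Lemma 1.** *Every level-$L$ cell is a singleton. For each $i\le L$, the observations of squads $0,\dots,i-1$ through time $t$ determine $C^i_t(h)$.*

*Proof.* The members of a child of $C$ give the same observation $o\ne z_v(C)$ at the same vertex $v$. So the child has at most $|C|/2$ members, which proves the first claim.

The second claim is trivial for $i=0$. If it holds for $i$, then squad $i$ can follow its plans. Let $C=C^i_t(h)$. If $C$ has level less than $i$, then $C^{i+1}_t(h)=C$. Otherwise, squad $i$'s observations from time $s(C)$ through $t$ show whether $h$ has a label with time at most $t$, and which label it is. This determines $C^{i+1}_t(h)$. □

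**Lemma 2.** *Given level-$i$ voters and real deadlines $\theta_a$, we can find in polynomial time a level-$i$ plan that maximizes $w\{a:t_a(P)<\theta_a\}$ within a factor $\alpha$.*

*Proof.* Remove from $X_a$ all vertices at times $\theta_a$ or later. For every level-$i$ cell $C$ and every $v\in V_{s(C)}$, run path coverage from $v$ on the voters of $C$. Let $g(C,v)$ be the weight obtained.

It remains to choose where the robot stands when each such cell starts. The pairs $(t,C^i_t(h))$ form a tree with at most $m(T+1)$ nodes. If $C$ has level $i$, set $U(s(C),C,v)=g(C,v)$. For cells of smaller level, set $U(T,C,v)=0$ and

$$U(t,C,v)=\max_{(v,v')\in E}\ \sum_{(t+1,C')\text{ child of }(t,C)}U(t+1,C',v').$$

The maximizing moves, followed by the stored paths, form a level-$i$ plan of value $U(0,H,r)$. Any plan collects at most $\alpha g(C,v)$ from the voters of $C$ if it stands at $v$ at time $s(C)$. By backward induction, its total value is at most $\alpha U(0,H,r)$. □

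**Lemma 3.** *For level-$i$ voters of total weight at most 1 and $\gamma\in(0,1)$, a $\gamma$-stable squad of at most $128\alpha/\gamma$ plans can be computed in time polynomial in the input size and $\alpha/\gamma$.*

*Proof.* We first describe one pass over voters of total weight $W$, with a parameter $\beta\in(0,1]$.

Start every deadline at $\theta_a=T+1$ and perform $R=\lceil2(T+1)/\beta\rceil$ rounds. In round $j$, apply Lemma 2 to the current deadlines $\theta_a^j$ to obtain $P_j$. Then update

$$\theta_a^{j+1}=\theta_a^j+\tfrac12(\beta-b_a^j),\qquad b_a^j=\mathbf 1[t_a(P_j)<\theta_a^j].$$

A deadline decreases only when it exceeds 1, so it stays positive. Hence $\sum_jb_a^j\le\beta R+2(T+1)\le2\beta R$. By Lemma 2, every plan $P$ satisfies

$$\frac1R\sum_j w\{a:t_a(P)<\theta_a^j\}\le2\alpha\beta W.\tag{3}$$

Let $F_a(t)$ be the fraction of rounds with $t_a(P_j)\le t$. We claim that for $t\in\{1,\dots,T\}$,

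$$\frac1R\,|\{j:\theta_a^j\le t\}|\le F_a(t)/\beta.\tag{4}$$

Consider the potential $\min(\theta_a,t+\frac12)$ during one round.

- If $\theta_a\le t$, it changes by $(\beta-b_a^j)/2$.
- If $t<\theta_a\le t+1$, it changes by at least $-b_a^j/2$.
- If $\theta_a>t+1$, it does not change.

In the first two cases, $b_a^j=1$ implies $t_a(P_j)\le t$. So the change is always at least

$$\tfrac12\big(\beta\,\mathbf 1[\theta_a^j\le t]-\mathbf 1[t_a(P_j)\le t]\big).$$

The potential starts at its maximum, and summing over the rounds gives (4).

Let $q_a$ be the least $t$ with $F_a(t)\ge\beta/2$, or $\infty$ if there is none. If $t_a(P)<q_a$, then by (4), $t_a(P)<\theta_a^j$ in more than half of the rounds. With (3), this gives

$$w\{a:t_a(P)<q_a\}\le4\alpha\beta W\quad\text{for every }P.\tag{5}$$

Say that $P_j$ *serves* $a$ if $t_a(P_j)\le q_a$. Each voter is served by at least a $\beta/2$ fraction of the plans $P_j$. Greedily selecting $\lceil3/\beta\rceil\le4/\beta$ of them leaves unserved weight at most $e^{-3/2}W<W/4$. By (5), any plan is earlier than all the selected plans on served voters of weight at most $4\alpha\beta W$. This completes the pass.

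Now run passes $\ell=0,1,\dots$ on the voters not yet served, with $\beta_\ell=2^\ell\gamma/(16\alpha)$, for as long as $\beta_\ell\le1$. The squad consists of all selected plans, and its size is at most $\sum_\ell4/\beta_\ell\le128\alpha/\gamma$.

Pass $\ell$ starts with weight at most $4^{-\ell}$. So served voters contribute at most $\sum_\ell4\alpha\beta_\ell4^{-\ell}\le\gamma/2$ to (2). At the first $\ell$ with $\beta_\ell>1$, the unserved weight is at most $4^{-\ell}<\gamma/16$. □

The key to our main result is that an arbitrary policy, up to the first wrong prediction, behaves like a plan that one of the squads was built to compete with.

**Theorem 2.** *For noiseless observations, Relay computes a team of $O(\alpha k\log^2m/\epsilon)$ robots in time polynomial in the input size, $k$, and $1/\epsilon$. For every $k$-robot policy $\pi$, with probability at least $1-\epsilon$, the team's predictions are correct at all vertices that $\pi$ visits. In particular, the team is $(k,\epsilon)$-universal.*

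*Proof.* There are $L$ squads of at most $128\alpha kL/\epsilon$ robots each. They can be computed by Lemma 3 and executed by Lemma 1.

Fix a deterministic $\pi$. For each $i<L$, run $\pi$ on fabricated observations, giving it $z_v(C^i_t(h))$ at each vertex $v\in V_t$ that it visits. Its positions at time $t+1$ depend only on $C^i_t(h)$. Its robots therefore define $k$ level-$i$ plans, which we call *shadows*.

Suppose that the true run of $\pi$ under $h$ first meets a wrong prediction at time $t$, at vertex $v$. Let $C=C^L_t(h)$, and let $i$ be its level. Predictions from a singleton are correct, so $i<L$. For all $t'\le t$ we have $C^L_{t'}(h)=C^i_{t'}(h)$. The level-$i$ fabricated run thus agrees with the true run before time $t$, and one of its shadows visits $v$ at time $t$.

By (1), $v\in X_{C,h}$. Squad $i$ has not met $X_{C,h}$ by time $t$, since otherwise a child of $C$ containing $h$ would have started. The shadow is therefore strictly earlier than the squad for voter $h$.

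By (2), this has probability at most $\gamma$ for each of the $kL$ shadows, and $kL\gamma=\epsilon$. To emulate $\pi$, run it on the predictions. □

Next we remove the error probability.

**Theorem 3.** *Problem 2 can be approximated in polynomial time within a factor $O(\alpha\log^3m)$, with every deadline met.*

*Proof.* Let $\pi^*$ be an optimal policy, with $k^*$ robots. Maintain the set $U$ of pairs whose deadlines are not yet met. Let $\rho$ be the law of a random member of a uniformly random pair in $U$. Run Relay with this prior, with $\epsilon=1/4$, and with a guess $k$.

Suppose $k\ge k^*$. By Theorem 2, for at least half of the pairs in $U$, the predictions along $\pi^*$ are correct under both members. The team separates each such pair $\{h,g\}$ by time $D(h,g)$. Otherwise its predictions would agree under $h$ and $g$ through that time, and so would the observations of $\pi^*$.

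Start with $k=1$. If a team meets fewer than half of the remaining deadlines, discard it and double $k$. Otherwise keep it and update $U$. Then $k\le2k^*$ throughout, and at most $2\log_2m$ teams are kept. Run these teams side by side. □

This also covers the adaptive traveling salesman problem with time windows and moving customers, with fleet size as the objective.

**Corollary 1.** *In a noiseless instance, let each hypothesis $h$ specify requests, each a set of non-root vertices that some robot must meet when $h$ is true. Let $M$ be the total number of hypotheses and requests. The smallest adaptive fleet that always serves all requests can be approximated in polynomial time within $O(\alpha\log^3M)$.*

*Proof.* For each request $Q$ of $h$, add a hypothesis $h_Q$ that gives a new symbol on $Q$ and agrees with $h$ elsewhere. A policy separates $h$ and $h_Q$ exactly when it meets $Q$ under $h$. Give these pairs the deadline $T$ and apply Theorem 3. □

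## 5 Hardness

### 5.1 Extra Robots Are Necessary

**Theorem 4.** *For every $\eta>0$, Problem 2 has no polynomial-time $O(\log^{2-\eta}m)$-approximation, even when one robot suffices, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.*

*Proof.* Halperin and Krauthgamer (2003) prove this hardness for the group Steiner problem on rooted trees, with $m-1$ groups. Take such a tree with $n$ edges, and guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Delete edges longer than $B$. Round the others up to positive multiples of $B/n$, and subdivide them into steps of that length. An optimal subtree can now be traversed in $T=4n$ steps.

Form the time-expanded graph, with waiting allowed. Hypothesis $h_0$ gives 0 everywhere, and $h_j$ gives 1 exactly on group $j$. Set $D(h_0,h_j)=T$. One robot suffices. Conversely, under $h_0$, the paths of any feasible $K$-robot policy meet all groups. They yield a group Steiner tree of cost at most $4KB\le8K\cdot\mathrm{OPT}$. □

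### 5.2 Markov Worlds

One may hope to replace the list of trajectories by a Markov chain. In a *Markov world*, the observation at $v\in V_t$ is a given function of the state at time $t$ of an explicitly given chain. A hypothesis is a trajectory of the chain. Let $N$ be the size of the instance.

**Theorem 5.** *Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm plans and executes a $(1,1/4)$-universal team of at most $2^{\log^{1-\eta}N}$ robots in every Markov world. This holds even for noiseless observations and completely connected consecutive layers.*

*Proof.* A label cover instance has a bipartite graph $(U,W,\mathcal E)$, label sets $A$ for $U$ and $\mathbb Z_b$ for $W$, and a map $p_e:A\to\mathbb Z_b$ for each edge. A labeling satisfies $e=(u,w)$ if $p_e$ sends the label of $u$ to that of $w$. For each $\ell$, a 3SAT formula of size $n$ reduces to label cover in time $n^{O(\ell)}$ (Arora et al., 1998; Raz, 1998). If the formula is satisfiable, some labeling satisfies all edges. If not, none satisfies more than a fraction $\sigma=2^{-\Omega(\ell)}$.

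*Construction.* Set $p=1/(2b|\mathcal E|)$ and $R=25b^2/p$. Time consists of $b$ windows of $R$ rounds each. A round has one step for each vertex of $U$, followed by one for each vertex of $W$. The layer for vertex $y$ has a sensor $(y,a)$ for each label $a$ of $y$. Sensors read 0 unless lit by the round's event:

- A *noise event* $(e,j)$, with $e=(u,w)$, lights $(w,j)$ and every $(u,a)$ with $p_e(a)=j$.
- A *signal* $(w,j)$ lights only $(w,j)$.

An *ordinary* round has no event with probability $1/2$, and otherwise has a uniformly random noise event, independently of other rounds.

The world holds a uniform hidden bit $\xi$. If $\xi=0$, all rounds are ordinary. If $\xi=1$, draw the $W$-endpoint $w^*$ of a uniform edge and a uniform shift $c\in\mathbb Z_b$. In each window $i$, one uniformly random round then carries the signal $(w^*,i+c)$ in place of its ordinary event.

A chain of polynomial size generates this process. Its state stores the clock, $\xi$, $w^*$, $c$, the current event, and whether the window's signal has occurred.

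*Satisfiable case.* Let one robot read the sensors of a satisfying labeling in every round. It sees each noise event twice or not at all. If $\xi=1$, it also sees exactly one signal. The parity of its readings equals $\xi$.

*Unsatisfiable case.* Fix a deterministic $K$-robot policy. Given the history before a round, let $A_y$ be the set of labels it reads at $y$ if it has seen no 1 so far in that round. Define the round's *outcome* as follows:

- A noise event $(e,j)$ with $e=(u,w)$ and $j\in p_e(A_u)$ is its own outcome.
- Any other event that lights $(w,j)$ with $j\in A_w$ has outcome $(w,j)$.
- In all remaining cases the outcome is *dark*.

The outcomes determine the observations.

Call $(w,j)$ *exposed* in a round if $j\in A_w$ and $j\in p_e(A_u)$ for every edge $e=(u,w)$ at $w$. The outcome of an unexposed signal has probability at least $p$ in an ordinary round. Choosing a random label from each $A_y$ shows that the average of $|A_w\cap p_e(A_u)|$ over edges is at most $K^2\sigma$. Thus, for fixed sets $A_y$, the random pair $(w^*,i+c)$ is exposed with probability at most $K^2\sigma/b$.

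Fix $(w^*,c)$. Let $Q_i$ be the law of the outcomes when windows $1,\dots,i$ are ordinary and later windows carry their signals. The laws $Q_{i-1}$ and $Q_i$ evolve identically after window $i$, so it suffices to compare them through that window.

Modify $Q_{i-1}$ by making the signal round of window $i$ ordinary whenever its signal is exposed. Let $x_i$ be the probability of this modification. The modified law has density $\frac1R\sum_{j=1}^R\Lambda_j$ with respect to $Q_i$. Here $\Lambda_j=1$ if the signal is exposed in round $j$. Otherwise, $\Lambda_j$ is the indicator that round $j$ has the signal's outcome, divided by the conditional probability of that outcome in an ordinary round.

Under $Q_i$, the variables $\Lambda_j-1$ are martingale differences with variance at most $1/p$. Therefore

$$\mathrm{TV}(Q_{i-1},Q_i)\le x_i+\frac1{2\sqrt{pR}}=x_i+\frac1{10b}.$$

The history before the signal of window $i$ is ordinary, so its law does not depend on $(w^*,c)$. Hence the average of $x_i$ over $(w^*,c)$ is at most $K^2\sigma/b$. Summing over $i$, the laws of the observations under $\xi=0$ and $\xi=1$ are within distance $K^2\sigma+0.1$.

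Take $\ell=\lceil\log^Cn\rceil$ with $C/(C+1)>1-\eta$. For $K\le2^{\log^{1-\eta}N}$ and large $n$, we have $K^2\sigma\le0.1$. So no team of this size guesses $\xi$ with probability above $0.6$. In the satisfiable case, a $(1,1/4)$-universal team guesses it with probability at least $0.75$. The best guess is computable by Bayesian filtering, so simulating the team distinguishes the two cases. □

## 6 Noisy Observations

We return to an explicit list $H$ and allow arbitrary distributions $Z_v(h)$. Given $h$, all readings are independent, including those of different robots at one vertex. For simplicity, we assume exact real arithmetic.

Noise could make the cell tree exponentially large. We avoid this by keeping the cells a function of $h$ and of random choices made offline. The team then only has to decode which cell it is in.

For distributions $p,q$, let $\mathrm{hel}(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. We use standard facts: $\sqrt{\mathrm{hel}}$ is a metric, $\mathrm{hel}$ is convex and is subadditive over products, and $\mathrm{TV}\le\sqrt{2\,\mathrm{hel}}$. For a vertex set $S$, define the pseudometric

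$$d_S(h,g)=\Big(\sum_{v\in S}\mathrm{hel}(Z_v(h),Z_v(g))\Big)^{1/2}.$$

Replace $G$ by $k$ copies joined at the root. We may then assume that the $k$ benchmark robots never share a non-root vertex. Set

$$L=\lceil\log_{16/15}m\rceil,\qquad\gamma=\frac{\epsilon}{80kL},\qquad\kappa=\frac{\epsilon^2}{512L(1+\ln m)},$$

$$\lambda=\frac4{\sqrt\kappa}\ln\frac{8mL}\epsilon,\qquad\zeta=\frac{\epsilon}{16\lambda L},\qquad M=\Big\lceil\zeta^{-2}\ln\frac{8m^2L}\epsilon\Big\rceil.$$

For $h$ in a cell $C$, let

$$f_S(h)=\frac1{|C|}\sum_{g\in C}\big(1-e^{-d_S(h,g)^2/\kappa}\big).$$

This quantity increases with $S$. Call $h$ *central* in $C$ for $S$ if $f_S(h)<1/4$. Since $(1-1/e)/2>1/4$, more than half of $C$ then lies within distance $\sqrt\kappa$ of $h$. Two such balls intersect, so

$$d_S(h,g)^2\le4\kappa\quad\text{whenever $h$ and $g$ are both central for $S$.}\tag{6}$$

*Noisy Relay* builds each level $i<L$ as follows.

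**Voters.** For each $h$ in a level-$i$ cell $C$, create $n_0$ independent voters of weight $\rho(h)/n_0$. Each draws a uniform $g\in C$. It then includes each vertex $v$ of layer $s(C)$ or later in its group independently, with probability $1-e^{-\mathrm{hel}(Z_v(h),Z_v(g))/\kappa}$.

A set $S$ in these layers meets the group with probability exactly $f_S(h)$. By Hoeffding's inequality and a union bound, $n_0=O(|V|+\log(m/\epsilon))$ ensures the following with probability at least $1-\epsilon/8$. At all levels, for all $h$ and $S$, the fraction of $h$'s groups met by $S$ is within $0.01$ of $f_S(h)$. In that case we call the sample *accurate*.

**Squad.** Compute a $\gamma$-stable squad by Lemma 3, and assign $M$ robots to each plan. For a cell $C$, let $S_t$ be the set of vertices on the squad's paths from time $s(C)$ through $t$. Let $\tau(h)$ be the first $t$ with $f_{S_t}(h)\ge1/8$, or $\infty$ if there is none.

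**Children.** We use random radii, as in low-diameter decompositions (Linial and Saks, 1993; Bartal, 1996). List the hypotheses $g\in C$ with finite $\tau(g)$ in order of $\tau(g)$. Give each an independent exponential radius $R_g$ of rate $\lambda$, capped at $\sqrt\kappa/4$. Assign $h\in C$ to the first listed $g$, if any, that passes the test

$$d_{S_{\tau(g)}}(h,g)\le R_g.\tag{7}$$

The hypotheses assigned to $g$ form a child with start time $\tau(g)$.

The children have two properties. First, if $\tau(h)$ is finite, then $h$ lies in a child that starts by time $\tau(h)$, because $g=h$ passes (7). Second, each child has at most $15|C|/16$ members. Indeed, $f_{S_{\tau(g)}}(g)\ge1/8$ is an average of terms at most 1, and the term of each member is at most $1/16$. So level-$L$ cells are singletons.

**Execution.** At time $\tau(g)$, the team evaluates (7) with $h$ replaced by a maximum-likelihood estimate $\hat h\in C$. The estimate uses $M$ readings at each vertex of $S_{\tau(g)}$. If the test results match no hypothesis, the robots continue arbitrarily.

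**Lemma 4.** *With probability at least $1-3\epsilon/8$, the team computes $C^L_t(h)$ correctly at every time $t$.*

*Proof.* Fix $h$. Some radius reaches its cap with probability at most $mLe^{-\lambda\sqrt\kappa/4}=\epsilon/8$.

At a given level, condition on everything except that level's radii, and consider their uncapped values. Write $d_g$ for the distance in (7), and take the first $g$ with $R_g\ge d_g-\zeta$, if there is one. By memorylessness, $R_g\le d_g+\zeta$ has conditional probability at most $2\lambda\zeta$. Outside this event, changing the distances by at most $\zeta$ does not change the assignment of $h$. Over all levels, the exceptional probability is at most $2\lambda\zeta L=\epsilon/8$.

Now consider an ideal execution, in which the robots follow the paths for the true cells. A hypothesis $g'$ has likelihood at least that of $h$ with probability at most $e^{-Md_S(h,g')^2}$. This follows from Markov's inequality applied to the square root of the likelihood ratio. There are at most $mL$ estimates. All lie within $\zeta$ of $h$, except with probability $m^2Le^{-M\zeta^2}\le\epsilon/8$.

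Outside these three events, the ideal execution decodes every cell correctly. By induction on time and level, the real execution coincides with it. □

**Lemma 5.** *Fix a construction with an accurate sample. Every $k$-robot policy can be emulated with error at most $\epsilon/4$ by a rule that is given $C^L_t(h)$ at each time $t$.*

*Proof.* Fix a deterministic $\pi$ and simulate it. At time $t$, let $C=C^L_t(h)$. Let $S'_t$ be the set of vertices visited by the simulated robots from time $s(C)$ through $t$. Let $B_t$ be the set of hypotheses central in $C$ for $S'_t$. At each current vertex $v$, independently draw an observation from the average of $Z_v(g)$ over $g\in B_t$. If $B_t$ is empty, use a fixed observation.

*The true hypothesis usually stays central.* Condition on the emulator's coins. Running the same rule with $C^i_t$ in place of $C^L_t$ defines $k$ level-$i$ shadow plans.

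Suppose $h\notin B_t$, and let $i$ be the level of $C$. Then $C$ is not a singleton, so $i<L$. The level-$i$ shadows agree with the simulation through time $t$. No child containing $h$ has started, so $t<\tau(h)$. Hence $f_{S'_t}(h)\ge1/4$ and $f_{S_t}(h)<1/8$.

By accuracy, some shadow is strictly earlier than the squad for at least a fraction $1/4-1/8-0.02>1/10$ of $h$'s voters. By (2), such hypotheses have total probability at most $10k\gamma$ per level. So $h$ leaves $B_t$ at some time with probability at most $10k\gamma L=\epsilon/8$.

*While it stays central, the simulation is faithful.* Fix $h$. Modify the emulator to use the true distributions $Z_v(h)$ from the first time that $h\notin B_t$. Averaged over $h$, this changes its law by at most $\epsilon/8$. Before that time, the value of $\mathrm{hel}$ between the true and emulated laws of step $t$ is at most

$$\frac1{|B_t|}\sum_{g\in B_t}\ \sum_{v\in S'_t\cap V_t}\mathrm{hel}(Z_v(h),Z_v(g)).\tag{8}$$

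Fix a history and a cell, and consider the times at which this cell is current and the modification has not begun. The sets $B_t$ shrink over these times. Order their members by last time of membership, latest first. While the $j$th member belongs to $B_t$, we have $|B_t|\ge j$. By (6), its total contribution to (8) is at most $4\kappa/j$.

At most $L$ of the cells containing $h$ are non-singletons. So along every history, the sum of (8) is at most $\Theta=4\kappa L(1+\ln m)$.

The same bound holds for $\mathrm{hel}$ between the laws of entire histories. To see this, note that the affinity $1-\mathrm{hel}$ from a given history onward equals $\sum_y\sqrt{p(y)q(y)}\,A_y$. Here $p,q$ are the laws of the next step, and $A_y$ is the affinity after outcome $y$. Backward induction, using $(1-x)(1-x')\ge1-x-x'$, shows that the overall affinity is at least $1-\Theta$.

The modified emulator is therefore within distance $\sqrt{2\Theta}=\epsilon/8$ of the true law. □

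**Theorem 6.** *For an explicit list of $m$ hypotheses and arbitrary noise that is independent across readings given $h$, Noisy Relay computes a randomized $(k,\epsilon)$-universal team of*

$$O\big(\alpha k\,\epsilon^{-5}\log^6m\,\log^3(m/\epsilon)\big)$$

*robots. Planning and execution take time polynomial in the input size, $k$, and $1/\epsilon$.*

*Proof.* Apply the rule of Lemma 5 to the cells that the team decodes. An inaccurate sample, a decoding failure, and the rule's own error contribute at most $\epsilon/8+3\epsilon/8+\epsilon/4<\epsilon$.

The team has at most $128\alpha LM/\gamma$ robots, and $M=O(\epsilon^{-4}\log^4m\log^3(m/\epsilon))$. Each level has at most $m$ cells and $mn_0$ voters, so the running time follows from Lemma 3. □

## 7 Conclusion

Adaptive IPP over an explicit list of hypotheses remains approximable when observations expire and motion cannot be undone, provided that we measure the number of robots. Stable squads, positioned in advance, take the place of RAId's restarts. The resulting team competes with every adaptive policy in real time, with or without independent noise.

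The model assumes instant communication and no collisions, and we have not evaluated Relay experimentally. Its constants, and the exponents in Theorem 6, are large. A gap remains between the $O(\alpha\log^3m)$ bound on fleet size and the $\log^{2-\eta}m$ hardness. Theorem 5 excludes general Markov worlds under its complexity assumption, but structured cases, such as a diffusing target with local sensors, remain open.
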